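\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{Continuous Solutions of Exit Time Bellman Equations with Vanishing Lagrangians: A Uniqueness Criterion, Min-Plus Polyhedra, and a Non-Borel Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bellman equation of an undiscounted exit time problem with a compact control set, Lipschitz dynamics, a small-time controllable target, and a continuous nonnegative Lagrangian. Without assuming positivity of the running cost or controllability away from the target, we study the continuous bounded-from-below viscosity solutions that vanish on the target. When the value function is finite and continuous, we give a necessary and sufficient condition, in terms of a family of two-player games, for it to be the only such solution. When the trajectories of finite cost accumulate on finitely many rest points, compact limit sets, or suitable ends at infinity, we find all solutions. They correspond to the points of an explicit min-plus polyhedron, which need not be convex, and the uniqueness criterion becomes a finite test. Finally, we construct a semialgebraic one-parameter family of problems in $\R^{12}$ for which the set of parameters giving uniqueness is not Borel. Thus no Borel test can characterize uniqueness in general.

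\medbreak
\noindent{\bf Key Words and Phrases:} exit time problems, viscosity solutions, vanishing Lagrangians, min-plus algebra

\medbreak
\noindent{\bf AMS Subject Classification:} 35F21, 49L25, 03E15
\end{abstract}

\section{Introduction}

The dynamic programming method identifies the value function of an exit time problem as the unique viscosity solution of a Hamilton-Jacobi-Bellman equation (HJBE); see \cite{BCD}. The identification can fail when the Lagrangian vanishes. Malisoff \cite{M} proved that it remains valid among continuous bounded-from-below solutions under two conditions on trajectories: every arc starting outside the target has positive cost, and every unbounded trajectory has infinite cost. This paper asks exactly when uniqueness holds in that class, and what the other solutions are when it does not.

Three lines of earlier work bear on these questions. For general dynamics, optimality principles give extremal semicontinuous sub- and supersolutions, together with sufficient conditions for uniqueness (cf.\ \cite{MS,So}). For coercive convex Hamiltonians, which correspond to systems that can move in every direction, all solutions are known. They are determined by their values on an Aubry set and an ideal boundary, and these values are constrained by inequalities $c(p)-c(q)\le d(p,q)$, where $d$ is the optimal cost (cf.\ \cite{FS,IM,Li}). Finally, max-plus Martin boundary theory \cite{AGW} represents solutions of abstract dynamic programming equations, but it does not determine which of them are continuous. Without coercivity, continuity is a strong constraint, as the following example shows.

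\begin{example}\label{cantor}
Let $K\subseteq[0,1]$ be compact, and let $g(x)$ be the distance from $x$ to $K\cup(-\infty,0]\cup[1,\infty)$. On the line, take the target $(-\infty,-1]$, the three velocities $0$, $-1$ and $g(x)$, and the Lagrangian $\dist(x,[0,1])$. Let $v$ be the value function. By Lemma \ref{char} below, a continuous bounded-from-below solution that vanishes on the target equals $v$ for $x\le0$, is nonincreasing on $[0,1]$, is locally constant on $(0,1)\setminus K$, and differs from $v$ by a constant for $x\ge1$. Conversely, every such continuous function is a solution. The solutions are therefore
\[
w(x)=v(x)-\mu((-\infty,x]),
\]
where $\mu$ is a finite atomless measure on $K$. One can rest for free at every point of $[0,1]$, and yet uniqueness holds whenever $K$ is countable.
\end{example}

Our approach is to treat continuity as a second player, who may displace the state at a price. This gives a necessary and sufficient condition for uniqueness whenever the value function is finite and continuous (Theorem \ref{game}). We then show that continuity need only be checked at the target and where trajectories of finite cost accumulate (Theorem \ref{trace}). If there are finitely many such places, the solutions are described by finitely many min-plus inequalities, some of which have no counterpart in the coercive theory (Theorem \ref{finite}). The general criterion involves uncountably many price functions. Theorem \ref{nonborel} shows that this is unavoidable, even for semialgebraic data depending on one real parameter.

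Section \ref{defs} contains the definitions, and \S\ref{main} states the results. The lemmas are collected in \S\ref{lemmas}, and Theorems \ref{game}--\ref{finite} are proved in \S\ref{proofs}. In \S\ref{apps} we treat examples, including the Fuller, eikonal and shape-from-shading equations of \cite{M}. Theorem \ref{nonborel} is proved in \S\ref{family}.

\section{Definitions and Hypotheses}\label{defs}

The following hypotheses of \cite{M} are in force throughout.
\begin{itemize}
\item[$(H_1)$] The control set $A$ is a nonempty compact metric space.
\item[$(H_2)$] The target $\T\subset\R^N$ is closed and nonempty. For each $\eps>0$, the points that can be steered to $\T$ in time less than $\eps$ form a neighborhood of $\T$.
\item[$(H_3)$] $f:\R^N\times A\to\R^N$ is continuous, and is Lipschitz in $x$ uniformly in $a$.
\item[$(H_4)$] $\ell:\R^N\times A\to[0,\infty)$ is continuous.
\end{itemize}
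Let $\cA$ be the set of relaxed controls, that is, measurable maps from $[0,\infty)$ to the probability measures on $A$. Write $f^r,\ell^r$ for the integrals of $f,\ell$ against such measures. For $\beta\in\cA$, let $y_x(\cdot,\beta)$ be the solution of $\dot y=f^r(y,\beta)$ with $y(0)=x$, and set
\[
J(x,t,\beta)=\int_0^t\ell^r(y_x(s,\beta),\beta(s))\,ds .
\]
A {\bf trajectory} is defined on $[0,\infty)$, and an {\bf arc} is its restriction to some $[0,t]$. A trajectory is {\bf affordable} if $J(x,\infty,\beta)<\infty$. Its {\bf limit points} are its cluster points as $t\to\infty$. The value function is
\[
v(x)=\inf\{J(x,t,\beta):\ t\ge0,\ \beta\in\cA,\ y_x(t,\beta)\in\T\}\in[0,\infty].
\]
Limits and lower limits at a point are always taken over full neighborhoods, including the point itself. By $(H_2)$, $v$ tends to $0$ at every point of $\T$.

\begin{definition}
A {\bf solution} is a continuous function $w:\R^N\to\R$ that is bounded from below, vanishes on $\T$, and satisfies
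\begin{equation}\label{hjb}
\max_{a\in A}\{-f(x,a)\cdot Dw(x)-\ell(x,a)\}=0,\qquad x\notin\T,
\end{equation}
in the viscosity sense.
\end{definition}

The main theorem of \cite{M} says that every solution equals $v$ under the following two conditions, which we assume only where stated.
\begin{itemize}
\item[$(H_5)$] $J(x,t,\beta)>0$ for all $x\notin\T$, $t>0$ and $\beta\in\cA$.
\item[$(H_6)$] Every affordable trajectory is bounded.
\end{itemize}

A function $w:\R^N\to(-\infty,\infty]$ is {\bf dominated} if
\begin{equation}\label{dom}
w(x)\le J(x,t,\beta)+w(y_x(t,\beta))
\end{equation}
for every arc. An arc is {\bf calibrated} for $w$ if $s\mapsto J(x,s,\beta)+w(y_x(s,\beta))$ is constant on it. A {\bf leg} is an arc that either has duration $1$, or has duration in $[0,1]$ and ends in $\T$. We set
\[
\cB w(x)=\inf\{J(x,t,\beta)+w(y_x(t,\beta)):\ (t,\beta)\text{ is a leg from }x\}.
\]

\begin{definition}\label{tolldef}
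A {\bf toll} is a continuous symmetric function $\rho:\R^N\times\R^N\to[0,\infty)$ that vanishes on the diagonal. Let $d_\rho(x,y)$ be the infimal cost of going from $x$ to $y$ by finitely many arcs and jumps, where a jump from $p$ to $q$ costs $\rho(p,q)$. For $M\ge0$, define
\begin{align*}
W_0(x)&=\max\Big\{-M,\ -\inf_{z\in\T}d_\rho(z,x)\Big\},\\
W_{n+1}(x)&=\sup_{z\in\R^N}\{\cB W_n(z)-d_\rho(z,x)\},\qquad W_{\rho,M}=\sup_nW_n .
\end{align*}
\end{definition}

The function $W_n$ is the value of a game with $n$ rounds and final payment $W_0$. In each round an opponent first moves the state by jumping and by running arcs backward, and refunds the corresponding tolls and costs. The controller then runs one leg and pays for it.

\begin{definition}
A {\bf site} is a decreasing sequence $p=(B_n)$ of nonempty open sets such that the oscillation on $B_n$ of every continuous real-valued dominated function $w$ tends to $0$. We write $x\to p$ for limits along these sets, and $w(p)$ for the limit of $w$. A trajectory {\bf visits} $p$ if it meets each $B_n$ at arbitrarily large times. We set
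\[
e(x,p)=\inf\{J(x,\infty,\beta):\ y_x(\cdot,\beta)\text{ visits }p\}\in[0,\infty].
\]
A family $P$ of sites is {\bf terminal} if every affordable trajectory that misses $\T$ either visits a member of $P$ or has a limit point in $\T$.
\end{definition}

We identify a nonempty compact set with the sequence of its $1/n$-neighborhoods. Then every point is a site. So is the limit set of any bounded affordable trajectory, such as a periodic orbit or a transitive set of the cost-free dynamics (Lemma \ref{limit}). Sites at infinity appear in \S\ref{eik}. Under $(H_6)$, the points outside $\T$ from which a trajectory of zero cost starts form a terminal family, again by Lemma \ref{limit}.

\section{Statement of Main Results and Remarks}\label{main}

\begin{theorem}\label{game}
Assume $(H_1)$--$(H_4)$.
\begin{itemize}
\item[\rm(a)] Let $\rho$ be a toll and $M\ge0$. There is a solution $w$ satisfying
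\begin{equation}\label{class}
w\ge-M,\qquad |w(x)-w(y)|\le\rho(x,y)\quad\text{for all }x,y
\end{equation}
if and only if $W_{\rho,M}$ vanishes on $\T$. In that case $W_{\rho,M}$ is the smallest such solution.
\item[\rm(b)] Suppose that $v$ is finite and continuous. Then $v$ is the only solution if and only if $W_{\rho,1}\ge v$ for every toll $\rho$.
\end{itemize}
\end{theorem}

Given a family $P$ of sites and $c:P\to\R$, set
\[
w_c(x)=\min\Big\{v(x),\ \inf_{p\in P}[c(p)+e(x,p)]\Big\}.
\]

\begin{theorem}\label{trace}
Assume $(H_1)$--$(H_4)$, and let $P$ be terminal. Then $w\mapsto(w(p))_{p\in P}$ is a bijection from the set of solutions onto the set of bounded-from-below functions $c:P\to\R$ such that $w_c$ is finite, tends to $0$ at each point of $\T$, and tends to $c(p)$ at each $p\in P$. Its inverse is $c\mapsto w_c$.
\end{theorem}

For a finite family $P=\{p_1,\dots,p_m\}$ these conditions can be solved. We give the target the index $0$, and we put $c_0=0$, $e_0=v$ and $e_j=e(\cdot,p_j)$. Then $w_c=\min_{0\le j\le m}(c_j+e_j)$. For $1\le i\le m$ and $0\le j\le m$, set
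\[
E_{ij}=\liminf_{x\to p_i}e_j(x),\qquad E_{0j}=\inf_{z\in\T}\liminf_{x\to z}e_j(x).
\]
We say that $S\subseteq\{0,\dots,m\}$ {\bf serves} $p_i$ if
\[
\min\{e_j(x)-E_{ij}:\ j\in S,\ E_{ij}<\infty\}\to0\qquad\text{as }x\to p_i ,
\]
where $\min\emptyset=\infty$. In words, every point near $p_i$ can go to some destination in $S$ at nearly the best price offered for that destination near $p_i$. The destination may depend on the point. Finally, for $0\le i\le m$, let
\[
S_i(c)=\{j:\ c_i=E_{ij}+c_j\}.
\]

\begin{theorem}\label{finite}
Assume $(H_1)$--$(H_4)$, and let $\{p_1,\dots,p_m\}$ be terminal. If $\min_je_j$ is infinite somewhere, there is no solution. Otherwise the following hold.
\begin{itemize}
\item[\rm(a)] The map $c\mapsto w_c$ is a bijection onto the set of solutions from the set of $c\in\R^m$ satisfying
\begin{align}
&c_i\le E_{ij}+c_j&&\text{for }0\le i,j\le m,\label{I}\\
&S_i(c)\text{ serves }p_i&&\text{for }1\le i\le m.\label{II}
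\end{align}
Given \eqref{I}, condition \eqref{II} is equivalent to the finitely many inequalities
\begin{equation}\label{III}
\min_{j\in B}(E_{ij}+c_j)\le c_i ,
\end{equation}
one for each $i\ge1$ and each $B\subseteq\{0,\dots,m\}$ whose complement does not serve $p_i$.
\item[\rm(b)] Suppose that $v$ is finite and continuous, and put $\bar c_i=v(p_i)$. There is a solution other than $v$ if and only if some nonempty $Q\subseteq\{1,\dots,m\}$ has both of the following properties:
\begin{equation}\label{trap}
\begin{array}{ll}
S_i(\bar c)\cap Q=\emptyset&\text{for }i\in\{0,\dots,m\}\setminus Q,\\[2pt]
S_i(\bar c)\cap Q\text{ serves }p_i&\text{for }i\in Q.
\end{array}
\end{equation}
\end{itemize}
\end{theorem}

\begin{theorem}\label{nonborel}
There are a finite control set, a half-space target in $\R^{12}$, a semialgebraic Lagrangian, and dynamics $f_\lambda$, semialgebraic jointly in the state and in $\lambda\in[0,1]$, with the following properties. For each $\lambda$, hypotheses $(H_1)$--$(H_4)$ and $(H_6)$ hold. The value function $v$ is finite, continuous and independent of $\lambda$. The set of $\lambda$ for which $v$ is the only solution is not a Borel set.
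\end{theorem}

\begin{remark}
Under $(H_5)$--$(H_6)$ the empty family is terminal, so Theorem \ref{trace} contains Theorem 1 of \cite{M}. If $e_i(x)\to0$ as $x\to p_i$, then $\{i\}$ serves $p_i$ and \eqref{II} is automatic. This is the situation in the coercive theory, where \eqref{I} is the compatibility condition of \cite{FS,IM,Li}. The inequalities \eqref{III} are the additional effect of continuity. With \eqref{I} they define a min-plus (or tropical) polyhedron, which need not be convex (cf.\ \S\ref{nonconvex}). For the relation between such polyhedra and finite two-player games, see \cite{AGG}.
\end{remark}

\begin{remark}
No countable list of tolls suffices in Theorem \ref{game}(b) for the family in Theorem \ref{nonborel}. Indeed, adding $|v(x)-v(y)|$ to a toll only strengthens the test. For a toll so enlarged, the test fails exactly when some solution $w\ne v$ satisfies \eqref{class} with $M=1$. By the Arzel\`a-Ascoli theorem and the stability of viscosity solutions, this happens on a countable union of closed sets of parameters. The data in Theorem \ref{nonborel} are defined piecewise, and we make no claim about polynomial data.
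\end{remark}

\begin{remark}
Several ingredients have antecedents. Chains with priced jumps, and the passage to all metrics in order to capture all continuous Lyapunov functions, were used for uncontrolled dynamics by Fathi and Pageault \cite{FP} in their treatment of Auslander's generalized recurrence \cite{Au}. The iteration in Definition \ref{tolldef} is a least fixed point construction of Perron type. Theorem \ref{nonborel} rests on Hurewicz's theorem about countable compact sets, and on the device, familiar from analog computation (cf.\ \cite{BP}), of reading the digits of a real parameter with a differential equation.
\end{remark}

\section{Main Lemmas}\label{lemmas}

The first lemma is the standard compactness property of relaxed controls (cf.\ \cite{Wa} and \cite[Lemma 4.3]{M}).

\begin{lemma}\label{compact}
Let $x_n\to x$ and $\beta_n\in\cA$. Along a subsequence, there is $\beta\in\cA$ such that $y_{x_n}(\cdot,\beta_n)\to y_x(\cdot,\beta)$ and $J(x_n,\cdot,\beta_n)\to J(x,\cdot,\beta)$ uniformly on bounded intervals.
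\end{lemma}

We also use the local optimality principles (\cite[Chapter III]{BCD}; \cite[Lemmas 4.1 and 4.2]{M}). They state that a continuous viscosity solution $w$ of \eqref{hjb} satisfies \eqref{dom} along every arc that misses $\T$. Moreover, for each compact $C\subset\R^N\setminus\T$ and all sufficiently small $t>0$, the arcs of duration $t$ from $C$ miss $\T$, and
\begin{equation}\label{local}
w(x)=\inf_{\beta\in\cA}\{J(x,t,\beta)+w(y_x(t,\beta))\},\qquad x\in C.
\end{equation}

\begin{lemma}\label{char}
Let $w:\R^N\to\R$ be continuous, bounded from below, and zero on $\T$. The following are equivalent.
\begin{itemize}
\item[(i)] $w$ is a solution.
\item[(ii)] $w$ is dominated, and from each point there starts either a calibrated arc ending in $\T$, or an affordable trajectory that misses $\T$ and all of whose arcs are calibrated.
\item[(iii)] $w$ is dominated and $\cB w\le w$.
\item[(iv)] Inequality \eqref{dom} holds for constant controls $a\in A$, and a calibrated arc of positive duration starts at each $x\notin\T$.
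\end{itemize}
\end{lemma}

\begin{proof}
Assume (i). If an arc meets $\T$, apply the local principle before its first and after its last time in $\T$. Since $w$ is continuous, $w=0$ on $\T$ and $\ell\ge0$, this gives \eqref{dom}. By Lemma \ref{compact}, the infimum in \eqref{local} is attained, and a minimizing arc is calibrated because $w$ is dominated. Concatenate such arcs, with durations bounded below on compact subsets of $\R^N\setminus\T$. If the total duration is finite, the endpoints converge, and their limit must lie in $\T$. If it is infinite, the total cost is at most $w(x)-\inf w$. This proves (ii).

Clearly (ii) implies (iii). Under (iii), Lemma \ref{compact} gives a leg attaining $\cB w(x)$. It is calibrated, and it has positive duration if $x\notin\T$. So (iv) holds.

Assume (iv), and let $\varphi\in C^1$ and $x\notin\T$. If $w-\varphi$ has a local maximum at $x$, then $\varphi(x)-\varphi(y_x(t,a))\le J(x,t,a)$ for each $a$ and small $t$. If it has a local minimum at $x$, the opposite inequality holds along a calibrated arc. Dividing by $t$ and letting $t\downarrow0$ gives the two viscosity inequalities.
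\end{proof}

Two consequences will be used without comment. Every solution satisfies $w\le v$, by \eqref{dom}. Also, the definition of $v$ shows that $v$ is dominated and $\cB v\le v$, so $v$ is a solution whenever it is finite and continuous.

\begin{lemma}\label{limit}
Let $y=y_x(\cdot,\beta)$ be affordable. Every continuous real-valued dominated function is constant on the set of limit points of $y$. From each limit point there starts a trajectory of zero cost.
\end{lemma}

\begin{proof}
If $w$ is dominated, then $J(x,t,\beta)+w(y(t))$ is nondecreasing. Since $J(x,t,\beta)$ converges, $w(y(t))$ has a limit in $(-\infty,\infty]$. This gives the first claim. For the second, let $y(t_n)$ converge, where $t_n\to\infty$, and apply Lemma \ref{compact} to the trajectories $y(t_n+\cdot)$, whose total costs tend to $0$.
\end{proof}

\section{Proofs of Theorems \ref{game}--\ref{finite}}\label{proofs}

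\subsection{Proof of Theorem \ref{game}}

The function $d_\rho$ satisfies the triangle inequality, and $0\le d_\rho\le\rho$. Let $\mathcal D$ be the class of functions $\phi:\R^N\to(-\infty,\infty]$ with $\phi(x)\le d_\rho(x,y)+\phi(y)$ for all $x,y$. Apart from the constant $+\infty$, its members are exactly the finite dominated functions with $|\phi(x)-\phi(y)|\le\rho(x,y)$. In particular, they are continuous. The class is closed under suprema, and it contains the constants and the functions $k-d_\rho(z,\cdot)$. Hence each $W_n$ and $W:=W_{\rho,M}$ belong to $\mathcal D$. Domination and the choice $z=x$ give
\[
W_n\le\cB W_n\le W_{n+1}.
\]
Also $W\ge W_0\ge-M$, and $W_0=0$ on $\T$.

Let $w$ be a solution satisfying \eqref{class}. Then $w\in\mathcal D$, so $w(z)-d_\rho(z,x)\le w(x)$ for all $z$ and $x$. Taking $z\in\T$ shows that $W_0\le w$. If $W_n\le w$, then $\cB W_n\le\cB w\le w$, and therefore $W_{n+1}\le w$. Thus $W\le w$, and $W$ vanishes on $\T$.

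Conversely, suppose that $W$ vanishes on $\T$. Then $W$ and the $W_n$ are finite and continuous, and $W_n\to W$ locally uniformly by Dini's theorem. The legs from a given point stay in a bounded set, so
\[
\cB W=\lim_n\cB W_n\le W .
\]
By Lemma \ref{char}, $W$ is a solution, and it satisfies \eqref{class}. This proves (a).

For (b), suppose first that $v$ is the only solution. Given a toll $\rho$, put $\rho'(x,y)=\rho(x,y)+|v(x)-v(y)|$. By (a), $W_{\rho',1}$ is a solution, so it equals $v$. Since $d_\rho\le d_{\rho'}$, induction on $n$ gives $W_{\rho,1}\ge W_{\rho',1}=v$.

Now let $w\ne v$ be a solution. We may assume that $w\ge-1$. Indeed, if $\inf w<-1$, replace $w$ by $\min\{v,\ w-\inf w-1\}$. This function satisfies Lemma \ref{char}(iii), and it differs from $v$ because its infimum is $-1$. For the toll $\rho(x,y)=|w(x)-w(y)|$, part (a) gives $W_{\rho,1}\le w$, and $w<v$ at some point. \qed

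\subsection{Proof of Theorem \ref{trace}}

Let $w$ be a solution and put $c(p)=w(p)$. If $y_x(\cdot,\beta)$ visits $p=(B_n)$, apply \eqref{dom} at times when it lies in $B_n$. This gives $w(x)\le J(x,\infty,\beta)+c(p)$, and so $w\le w_c$.

For the reverse inequality, take the calibrated curve $y=y_x(\cdot,\beta)$ of Lemma \ref{char}(ii). Since $P$ is terminal, there are three cases.
\begin{itemize}
\item If $y$ ends in $\T$, then $w(x)\ge v(x)$.
\item If $y$ visits $p\in P$, then $w(x)=J(x,\infty,\beta)+c(p)\ge e(x,p)+c(p)$.
\item If $y(t_n)\to z\in\T$ with $t_n\to\infty$, then $w(x)=J(x,\infty,\beta)$. Since $v$ tends to $0$ at $z$, we get $v(x)\le J(x,t_n,\beta)+v(y(t_n))\to w(x)$.
\end{itemize}
Hence $w=w_c$, and $c$ has the stated properties.

Conversely, let $c$ have those properties. Then $w_c$ is bounded from below and vanishes on $\T$. It is dominated, because $v$ and each $e(\cdot,p)$ are. For each $x$ and $\eps>0$, choose a control $\beta$ that is $\eps$-optimal in the definition of $w_c(x)$. It has a horizon $T$, which is a time of arrival in $\T$ if it competes for $v(x)$, and is $\infty$ if it competes for some $e(x,p)$. Its tails are competitors of the same kind, so
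\begin{equation}\label{near}
J(x,t,\beta)+w_c(y_x(t,\beta))\le w_c(x)+\eps\qquad\text{for all finite }t\le T .
\end{equation}
Taking $t=\min\{1,T\}$ shows that $\cB w_c\le w_c$. By Lemma \ref{char}, it remains to prove that $w_c$ is continuous.

\emph{Upper semicontinuity.} With $x,\eps,\beta$ as above, there are a time $t$ and an open set $B\ni y_x(t,\beta)$ such that
\[
J(x,t,\beta)+\sup_Bw_c\le w_c(x)+2\eps .
\]
If $T<\infty$, take $t=T$ and a small neighborhood of the point of arrival. Otherwise take a sufficiently late member of the visited site. For $x'$ near $x$ we still have $y_{x'}(t,\beta)\in B$. Domination now gives $\limsup_{x'\to x}w_c(x')\le w_c(x)+2\eps$.

\emph{Lower semicontinuity.} Let $x_n\to x$ and $w_c(x_n)\to L<\infty$. Choose $\beta_n$ and $T_n$ as above with $\eps=1/n$. By Lemma \ref{compact}, we may assume that the trajectories $y_n$ and their costs converge to those of some $y=y_x(\cdot,\beta)$, and that $T_n\to T\in[0,\infty]$. If $T<\infty$, then $y(T)\in\T$ and $w_c(x)\le J(x,T,\beta)\le L$.

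If $T=\infty$, then \eqref{near} gives $J(x,\infty,\beta)\le L-\inf w_c$, so $y$ is affordable. Hence $y$ meets $\T$, has a limit point in $\T$, or visits a member of $P$. In each case, given $\delta>0$, some point $y(t)$ lies in an open set on which $w_c$ oscillates by at most $\delta$. This set contains $y_n(t)$ for large $n$. By domination and \eqref{near},
\begin{align*}
w_c(x)&\le J(x,t,\beta)+w_c(y(t))\\
&\le\liminf_n\,[J(x_n,t,\beta_n)+w_c(y_n(t))]+\delta\le L+\delta .
\end{align*}
Thus $w_c$ is continuous. It is therefore a solution, and its value at $p$ is $c(p)$. \qed

\subsection{Proof of Theorem \ref{finite}}

The function $w_c$ is finite exactly where $\min_je_j$ is, so the first assertion follows from Theorem \ref{trace}.

(a) Since $w_c\le v$ and $v$ tends to $0$ on $\T$, the function $w_c$ tends to $0$ at every point of $\T$ if and only if \eqref{I} holds for $i=0$. For $i\ge1$ we have
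\[
\liminf_{x\to p_i}w_c(x)=\min_j(E_{ij}+c_j),
\]
so \eqref{I} is necessary for $w_c$ to tend to $c_i$ at $p_i$. Assume \eqref{I}. For $j\notin S_i(c)$, the function $c_j+e_j$ exceeds $c_i$ by a fixed positive amount near $p_i$. For $j\in S_i(c)$, we have $c_j+e_j-c_i=e_j-E_{ij}$. Hence $w_c$ tends to $c_i$ at $p_i$ if and only if $S_i(c)$ serves $p_i$. Theorem \ref{trace} now gives the bijection.

A superset of a serving set also serves, since each $e_j-E_{ij}$ with $E_{ij}<\infty$ has lower limit $0$ at $p_i$. Therefore $S_i(c)$ serves $p_i$ if and only if it meets every set $B$ whose complement does not serve $p_i$. Given \eqref{I}, it meets $B$ if and only if \eqref{III} holds.

(b) The vector $\bar c$ satisfies \eqref{I}--\eqref{II}. Suppose that $Q$ satisfies \eqref{trap}, and obtain $c$ from $\bar c$ by subtracting $\delta>0$ from the coordinates in $Q$. The only inequalities in \eqref{I} that could fail are those with $i\notin Q$ and $j\in Q$. These are strict for $\bar c$, so they persist for small $\delta$. Moreover, $S_i(c)\supseteq S_i(\bar c)$ for $i\notin Q$, and $S_i(c)\supseteq S_i(\bar c)\cap Q$ for $i\in Q$. So \eqref{II} holds, and $w_c$ is a second solution.

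Conversely, let $c\ne\bar c$ satisfy \eqref{I}--\eqref{II}. Since $w_c\le v$, the vector $u=\bar c-c$ is nonnegative, and $u_0=0$. Let $Q$ be the set of indices at which $u$ is largest, so that $0\notin Q$. If $j\in S_i(\bar c)$, then \eqref{I} for $c$ gives $u_i\ge u_j$. This proves the first line of \eqref{trap}. If $i\in Q$ and $j\in S_i(c)$, then
\[
0\le E_{ij}+\bar c_j-\bar c_i=u_j-u_i\le0 .
\]
Thus $S_i(c)\subseteq S_i(\bar c)\cap Q$, which proves the second line. \qed

\section{Three Applications}\label{apps}

\subsection{Vanishing Lagrangians}

Call a nonempty compact set $C$ {\bf cheaply stable} if, for each $\eps>0$, every point sufficiently near $C$ is the start of a trajectory that remains within $\eps$ of $C$ and has total cost less than $\eps$. When the zeros of $\ell$ are bounded, $(H_5)$ can be replaced by the absence of such sets.

\begin{corollary}
Assume $(H_1)$--$(H_4)$ and $(H_6)$, and suppose that $Z=\{x:\min_a\ell(x,a)=0\}$ is bounded. If no compact subset of $Z\setminus\T$ is cheaply stable, then there is at most one solution.
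\end{corollary}

\begin{proof}
Let $w_1,w_2$ be solutions with $u=w_2-w_1$ positive somewhere. Along a curve calibrated for $w_1$, the function $u$ is nondecreasing and $w_1$ is nonincreasing. If the curve of Lemma \ref{char}(ii) starts where $u>0$, it therefore misses $\T$. By $(H_6)$ and Lemma \ref{limit}, it has a limit point in the compact set $Z$. Hence $u$ attains a maximum $\mu>0$ on $\R^N$, and $w_1$ attains a minimum $\nu$ on $\{u=\mu\}$.

Let $C=\{u=\mu,\ w_1=\nu\}$. Calibrated trajectories from $C$ stay in $C$ and so have zero cost. Thus $C$ is a compact subset of $Z\setminus\T$. Given $\eps>0$, compactness gives $\kappa\in(0,\mu)$ such that no point at distance $\eps$ from $C$ satisfies both $u\ge\mu-\kappa$ and $w_1\le\nu+\kappa$. Calibrated trajectories starting near $C$ therefore remain in its $\eps$-neighborhood. Their cost is at most the oscillation of $w_1$ there, which tends to $0$ with $\eps$. So $C$ is cheaply stable.
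\end{proof}

Next consider the variant of the Fuller Problem in \cite[\S6.1]{M}. For $k>0$, its data are $\T=\{(k,k)\}$, $A=[-1,1]$, and
\[
f(x,y,a)=(y-k\Phi(x,y),\,a),\qquad\ell(x,y,a)=x^2+k(1-|a|)^2,
\]
where $\Phi$ is a $C^1$ cutoff equal to $1$ near $(k,k)$ and to $0$ outside the ball of radius $k/2$ about that point. Hypotheses $(H_1)$--$(H_4)$ and $(H_6)$ are checked in \cite{M}.

A trajectory of zero cost has $x\equiv0$, and hence $y\equiv0$. So the origin $p_1$ forms a terminal family. The relaxed control $\frac12(\delta_1+\delta_{-1})$ keeps the state there for free. Every point can be steered into the half-plane $y<0$, and from there to the origin within $y<k/2$, where the system is the double integrator. Thus $e_1$ is finite, and $e_1\to0$ at the origin. By Theorem \ref{finite}, the solutions are exactly
\[
\min\{v,\ c+e_1\},\qquad-E_{01}\le c\le E_{10}.
\]
Here $E_{01}>0$, since $\ell$ is bounded away from $0$ near the target. There is therefore a continuum of solutions. In particular, Corollary 6.1 in the arXiv version of \cite{M} must be restricted to $k=0$. For $k>0$, the relaxed control above violates $(H_5)$.

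\subsection{Eikonal and Shape-From-Shading Equations}\label{eik}

Consider $\|Dw\|=\nu(\|x\|)$ in $\R^2\setminus\T$, where $\nu$ is continuous, positive and integrable on $[0,\infty)$. The data are $f(x,a)=a$ with $\|a\|\le1$, and $\ell=\nu(\|x\|)$. This covers the two cases of \cite[\S6]{M} in which $(H_6)$ fails. One is $\nu(r)=(1+\sqrt r)^{-p}$ with $p>2$. The other is the shape-from-shading equation with intensity $I=3e^{2r}/(1+3e^{2r})$, which is equivalent to the eikonal equation with $\nu=\sqrt{1-I^2}/I$.

Any two points outside the disc of radius $n$ can be joined, by two radial segments and a circular arc, at a cost that tends to $0$ as $n\to\infty$. The sets $\{\|x\|>n\}$ therefore form a site. Every affordable trajectory visits it, since $\nu>0$. We have $e_1(x)=\int_{\|x\|}^\infty\nu$ and $E_{01}=E_{10}=\inf_\T e_1$. So the solutions are
\[
\min\{v,\ c+e_1\},\qquad|c|\le\inf_\T e_1 ,
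\]
in agreement with the coercive theory \cite{IM}. Uniqueness holds exactly when $\T$ is unbounded. This restriction is needed in the assertion about $p>2$ in \cite[Remark 6.5]{M}.

\subsection{A Nonconvex Set of Boundary Values}\label{nonconvex}

In this subsection $\|\cdot\|$ is the maximum norm of $\R^3$. Let $p_0,p_1,p_2$ be $10$ times the standard basis vectors, $p_3=0$, $\T=\{p_0\}$ and $A=[-1,1]^3$. Put $g=(1,-1,-1)$, and let $G$ be the linear map that fixes $g$ and acts as $-1$ on $g^\perp$. With $\chi(x)=\min\{1,(\|x\|-1)^+\}$, set
\begin{align*}
f&=(1-\chi)Gx+\chi a,\\
\ell&=(1-\chi)\|Gx\|+\chi\max\big\{\|a\|,\ \min\{1,\|x-p_1\|,\|x-p_2\|\}\big\}.
\end{align*}
Since $\ell\ge\|f\|$, we have $e_j(x)\ge\|x-p_j\|$, and affordable trajectories converge. Their limits are zeros of $\min_a\ell$, so $\{p_1,p_2,p_3\}$ is terminal. Following the orbits of $G$ leads either to $0$ or to $\{\|x\|\ge2\}$, so $\min_je_j$ is finite. Straight segments give $E_{ij}=10$ for distinct $i,j\le2$. Also $E_{i3}\ge10$ for $i\le2$, $E_{ii}=0$ for all $i$, and $\{i\}$ serves $p_i$ for $i=1,2$.

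Near the origin the motion is uncontrolled. Points of $g^\perp$ converge to $0$ at small cost, and all other points leave close to one of the rays through $\pm g$. Along these rays, the controls $\pm g$ give $\ell=\|f\|$. Hence points leaving along $g$ reach $p_0$, and points leaving along $-g$ reach either of $p_1,p_2$, at cost $10+o(1)$. So $E_{3j}=10$ for $j\le2$.

On the other hand, every trajectory from $\pm\eps g$ passes through $\pm g$. Thus $e_1,e_2\ge12-\eps$ at $\eps g$, while $e_0\ge12-\eps$ at $-\eps g$, and $e_3\ge1$ at both points. Consequently, a set containing $3$ serves $p_3$ if and only if it also contains $0$ and at least one of $1,2$. By Theorem \ref{finite}, the solutions correspond to
\[
c_3=10,\qquad\min\{c_1,c_2\}=0,\qquad\max\{c_1,c_2\}\le10 .
\]
This set is L-shaped. It is not convex, and there is no largest solution.

\section{A Semialgebraic Family with Non-Borel Uniqueness Set}\label{family}

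We now prove Theorem \ref{nonborel}. The idea is to reproduce Example \ref{cantor}, with the gaps of $K$ read from the digits of $\lambda$. Norms are Euclidean again.

\subsection{The Data}

The state is $(x,\eta,\xi)\in\R\times\R\times\R^{10}$, where $\xi=(\tau,n,z)\in\R\times\R\times\mathbb C^4$. The target is $\{x\le-1\}$. Write $\one=(1,1,1,1)$.

Choose $C^1$ functions $\sigma,\Psi_1,\dots,\Psi_4$ of $\tau$ whose derivatives are bounded, Lipschitz and semialgebraic, as follows. The function $\sigma$ is nondecreasing, and equals $0$ for $\tau\le0$ and $1$ for $\tau\ge1$. The $\Psi_j$ vanish for $\tau\le1$, and
\[
(\Psi_1,\Psi_2,\Psi_3,\Psi_4)=(2\pi\log_4\tau,\ \log_4\tau,\ \sqrt2\log_4\tau,\ 2\pi\lambda\tau)\qquad\text{for }\tau\ge2 .
\]
On $[1,2]$ we take their derivatives piecewise linear, with $\Psi_4$ equal to $\lambda$ times a fixed function. Only the derivatives enter the data. Let $\Gamma\subset\R^{11}$ be the open set of $(x,\xi)$ satisfying
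\begin{gather*}
0<x<1,\qquad3<\tau<n,\qquad100\,\tau|z_1-1|<1,\\
\re z_4<0,\qquad|x-\re z_2|<\re z_3 .
\end{gather*}
Set
\[
\gamma=\eta^2\big(1-|\eta|(1+\|\xi\|)\big)^+,\qquad\ell_0(x,\eta)=\dist(x,[0,1])+(|\eta|-1)^+ .
\]
The control set consists of the following $24$ modes. Coordinates that are not mentioned do not move.
\begin{itemize}
\item[(0)] No motion.
\item[(1)] $\dot x=-1$.
\item[(2)] $\dot\eta=\eta(1-|\eta|)^+$.
\item[(3)] $\dot x=\gamma\,\dist((x,\xi),\R^{11}\setminus\Gamma)$.
\item[(4)] $\dot\tau=\gamma$, and $\dot z_j=i\gamma\Psi_j'(\tau)z_j$ for $j=1,\dots,4$.
\item[(5)] The negative of the vector field in (4).
\item[(6)] One of the nine real coordinates of $(n,z)$ has velocity $\pm\gamma\,(-\tau)^+$. This gives $18$ modes.
\end{itemize}
The Lagrangian is $\ell_0$, except in mode (5), where it is $\ell_0$ plus the surcharge
\[
100\,\gamma\,\sigma'(\tau)(1+|n|)\|z-\one\| .
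\]

These data are continuous and semialgebraic. Before multiplication by $\gamma$, the fields in (3)--(6) have size and local Lipschitz constant $O(1+\|\xi\|)$. Where $\gamma\ne0$ we have $|\eta|(1+\|\xi\|)\le1$, and $\gamma$ and its gradient are $O(|\eta|)$. Hence $(H_3)$ holds. Mode (1) gives $(H_2)$.

Along any trajectory, $|\eta|$ is nondecreasing and $(|\eta|-1)^+$ is constant. The variable $\xi$ is constant if $\eta(0)=0$, and otherwise it can move only while $\|\xi\|<1/|\eta(0)|$. The variable $x$ can increase only in $(0,1)$. So an unbounded trajectory has $x\to-\infty$ and infinite cost, which is $(H_6)$. Since $\dot x\ge-1$ and $\ell\ge\ell_0$, mode (1) is optimal, and
\[
v=\int_{-1}^x\ell_0(s,\eta)\,ds\qquad\text{for }x\ge-1 .
\]
On $S=\{\ell_0=0\}=\{0\le x\le1,\ |\eta|\le1\}$ we have $v=1/2$. The points of $S$ form a terminal family.

\subsection{Encoding a Compact Set}

For $k\ge1$, let
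\begin{align*}
I_k&=\{x\in(0,1):\ |x-\cos k|<\cos(\sqrt2k)\},\\
\hat I_k&=\{x\in\R:\ |x-\cos k|\le\cos(\sqrt2k)+4^{-k}\}.
\end{align*}
Given a nonempty compact set $K\subseteq[0,1]$, put $b_k=1$ if $\hat I_k\cap K=\emptyset$, and $b_k=0$ otherwise. From now on,
\[
\lambda=\lambda(K)=\tfrac12\sum_{k\ge1}b_k4^{-k}.
\]
The map $K\mapsto\lambda(K)$ is Borel for the Hausdorff metric. Modulo $1$, the number $4^k\lambda$ lies in $b_k/2+[0,1/6]$. Therefore
\begin{equation}\label{digit}
\cos(2\pi\lambda4^k)\ge\tfrac12\ \text{ if }b_k=0,\qquad\cos(2\pi\lambda4^k)\le-\tfrac12\ \text{ if }b_k=1 .
\end{equation}
The numbers $1,\sqrt2,2\pi$ are rationally independent. By Kronecker's theorem, every tail of the sequence $(\cos k,\cos(\sqrt2k))$ is dense in $[-1,1]^2$. Approximating $(x,\frac12\dist(x,K))$ for $x\in(0,1)\setminus K$, we obtain
\begin{equation}\label{cover}
\bigcup\{I_k:\ b_k=1\}=(0,1)\setminus K .
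\end{equation}

Put $\zeta_j=z_je^{-i\Psi_j(\tau)}$. The vector $\zeta$ is constant in modes (4) and (5), and it equals $z$ for $\tau\le1$. Define the continuous cutoff
\[
\chi(\xi)=\big(1-100\,\sigma(\tau)(1+|n|)\|\zeta-\one\|\big)^+ .
\]

\begin{lemma}\label{gate}
If $(x,\xi)\in\Gamma$ and $\chi(\xi)>0$, then $x\notin K$.
\end{lemma}

\begin{proof}
Since $3<\tau<n$, we have $|z_j-e^{i\Psi_j(\tau)}|<1/(100\tau)$ for each $j$. Write $\log_4\tau=k+\delta$, with $k\ge1$ an integer and $|\delta|\le1/2$. The condition on $z_1$ gives
\[
4|\delta|\le|e^{2\pi i\delta}-1|<\frac2{100\tau}.
\]
Hence $|\tau-4^k|\le3\tau|\delta|<1/50$, and so $|\re z_4-\cos(2\pi\lambda4^k)|<1/2$. Since $\re z_4<0$, \eqref{digit} gives $b_k=1$. Moreover,
\[
|\re z_2-\cos k|+|\re z_3-\cos(\sqrt2k)|\le(1+\sqrt2)|\delta|+\frac2{100\tau}<\frac1{25\tau}\le4^{-k}.
\]
Thus $x\in\hat I_k$, and this set misses $K$.
\end{proof}

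\subsection{Uniqueness Holds Exactly for Countable $K$}

\noindent{\bf Case 1: $K$ is uncountable.} Then $K$ carries an atomless measure of mass $1/2$. Let $\phi$ be its distribution function, and set
\[
u=(1-|\eta|)^+\chi(\xi)\phi(x),\qquad w=v-u .
\]
The function $w$ is continuous and nonnegative, vanishes on $\T$, and differs from $v$. We verify Lemma \ref{char}(iv).

Since $v$ is dominated, \eqref{dom} holds for $w$ in every mode in which $u$ is nonincreasing. This is clear for modes (0), (1) and (2). In mode (3), either $\chi(\xi)=0$, or Lemma \ref{gate} shows that $x$ moves only outside $K$. In both cases $u$ is constant. In mode (4), $\chi$ is nonincreasing. In the modes (6), motion occurs only for $\tau<0$, where $\chi=1$. In the remaining mode (5), $v$ is constant, and the increase of $\chi$, and hence of $u$, is at most the integral of the surcharge. So \eqref{dom} holds there too.

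At points of $S$, mode (0) is calibrated. At any other point outside $\T$, we have $x<0$, $x>1$ or $|\eta|>1$. Then $u$ is constant for a short time in mode (1), which is therefore calibrated. Thus $w$ is a second solution.

\medbreak
\noindent{\bf Case 2: $K$ is countable.} Let $w$ be a solution, and put $u=v-w\ge0$. A trajectory starting with $x<0$ has infinite total cost. So the calibrated curve from such a point ends in $\T$, and $u=0$ there. By continuity, $u=0$ for $x\le0$.

By domination, $u$ is nonincreasing along every arc of zero cost in $S$. Put $U(x,\xi)=u(x,0,\xi)$ for $x\in[0,1]$. Consider a compact integral curve of one of the fields (3)--(6), with the factor $\gamma$ deleted, on which there is no surcharge. For every sufficiently small $\eta\ne0$, we have $\gamma>0$ on this curve, so a reparametrization of it is an arc of zero cost at level $\eta$. Letting $\eta\to0$ shows that $U$ is nonincreasing along it. Call such a curve a \emph{free move}.

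Let $\xi^0=(-1,0,\one)$ and $\phi(x)=U(x,\xi^0)$. Every $\xi$ can be reached from $\xi^0$ by free moves: first adjust $(n,z)$ by (6), and then use (4) if $\tau>-1$ or (5) if $\tau<-1$. Hence
\begin{equation}\label{reach}
0\le U(x,\xi)\le\phi(x).
\end{equation}
Mode (1) shows that $\phi$ is nondecreasing.

Fix $k$ with $b_k=1$, and let $\xi^k$ be the point with $\tau=4^k$, $n=4^k+1$ and $\zeta=\one$. There is no surcharge where $\zeta=\one$, so free moves also lead from $\xi^k$ back to $\xi^0$. Thus $U(\cdot,\xi^k)=\phi$. By \eqref{digit}, $I_k\times\{\xi^k\}\subseteq\Gamma$, so mode (3) shows that $\phi$ is nonincreasing on $I_k$. It is therefore constant there.

By \eqref{cover}, the continuous function $\phi$ has countable range, so $\phi\equiv\phi(0)=0$. By \eqref{reach}, $U\equiv0$. Mode (2) carries points with $\eta\ne0$ arbitrarily small to any level of the same sign with $|\eta|<1$, at no cost. So $u=0$ on $S$, by continuity. Since the points of $S$ form a terminal family, Theorem \ref{trace} gives $w=v$.

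\medbreak
We have shown that $v$ is the only solution for the parameter $\lambda(K)$ if and only if $K$ is countable. If the set of parameters giving uniqueness were Borel, its preimage under $K\mapsto\lambda(K)$ would be Borel too. This contradicts Hurewicz's theorem that the countable compact subsets of $[0,1]$ form a complete coanalytic, and hence non-Borel, set in the Hausdorff metric \cite[Theorem 27.5]{Ke}. Theorem \ref{nonborel} follows. \qed

\begin{remark}
Take $K$ uncountable and of Hausdorff dimension $0$. If $w$ is locally H\"older continuous, the function $\phi$ of Case 2 has a range of measure zero, so the argument still gives $w=v$. For this parameter, $v$ is the only locally H\"older solution, although Case 1 gives infinitely many nonnegative continuous solutions.
\end{remark}

\end{document}
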